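# Higher-order calibration of the empirical null: sharp FDP control under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $p$ hypotheses is tested on $K\ge3$ splits of the data, the empirical null distribution can be learned from the test statistics themselves. Zheng, Li, Jiang and Yu (2026) used this fact to bound the false discovery proportion (FDP) by $\alpha+o(1)$, assuming that the empirical distribution of each group factorizes over the splits up to an error $o(1/\log p)$. We construct an explicit procedure for which, when the splits separate the two groups, only the interactions among $q=\lceil K/2\rceil$ or more splits need to vanish, at no prescribed speed. Interactions of lower order need only stay below a constant. The guarantee is a deterministic inequality that bounds the FDP on both sides and compares the discoveries with those of an oracle. For independent splits with maximal correlations $\rho_{ij}$ between tests, the FDP differs from $\alpha$ by $O_P\{(p^{-2}\sum_{i,j}\rho_{ij}^{q})^{1/2}\}$, and no procedure can improve the exponent $q$. Under Gaussian dependence the FDP is asymptotically normal at rate $p^{-1/2}$ once the $q$th powers of the correlations are summable, which allows long-range dependence.

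**Keywords:** Empirical null distribution, False discovery proportion, Minimax rate, Multivariate mixture models.

## 1 Introduction

A multiple testing procedure that makes $R$ rejections, $V$ of them false, has false discovery proportion $\mathrm{FDP}=V/\max(R,1)$. Benjamini and Hochberg (1995) showed how to control its expectation under independence. Benjamini and Yekutieli (2001) and Storey et al. (2004) extended such guarantees to positive and to weak dependence.

The realized FDP is more sensitive to dependence than its expectation (Efron, 2007). For one-sided Gaussian tests with a common small correlation $\rho$, the FDP of the Benjamini–Hochberg procedure fluctuates on the scale $\rho^{1/2}+p^{-1/2}$ (Delattre and Roquain, 2011). With correlations $|i-j|^{-D}$, $D<1$, the scale is $p^{-D/2}$ (Delattre and Roquain, 2016). Mei et al. (2024) computed the variance inflation caused by weak dependence. Remedies include removing principal factors (Fan et al., 2012) and constructing statistics that are symmetric under the null (Du et al., 2023).

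Another approach, due to Efron (2004), estimates the null distribution from the statistics. Roquain and Verzelen (2022) determined its limits for a single sequence with an unknown Gaussian null. Zhao and Nguyen (2020) obtained conservative asymptotic error control for simultaneous signals in several independent sequences with unknown nulls.

The closest work is that of Zheng, Li, Jiang and Yu (2026), called ZLJY below. Their eFDP procedure computes $K\ge3$ statistics for each hypothesis, fits a mixture of two product distributions, and thresholds the median of the estimated empirical $p$-values. Their main result (Theorem 3) is $\mathrm{FDP}\le\alpha+o(1)$ almost surely, under five conditions:

1. The empirical c.d.f. of each group is within $o(1/\log p)$ of the product of its marginals.
2. These c.d.f.s converge.
3. The null proportion converges to a limit in $(0,1)$.
4. The mixture is identifiable.
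5. The c.d.f.s of the non-null empirical $p$-values have Lipschitz limits, and some threshold has limiting FDP below $\alpha$.

They give no rate, and they leave the asymptotic variance and distribution of the FDP open.

We keep their framework and the median rule, which goes back to Zhang et al. (2011), but we estimate the number of false discoveries differently. This strengthens their theorem in three ways.

- **Weaker assumptions and a finite-sample bound.** Theorem 2 holds for each data set and assumes no limits. Its error involves only interactions of order $\lceil K/2\rceil$ or more. For $K\ge5$ it gives asymptotically exact control in models where their first condition fails even without the logarithm.
- **The optimal rate.** If the correlations between tests are at most $\rho$, the error is of order $\rho^{\lceil K/2\rceil/2}+p^{-1/2}$, and this is minimax (Theorems 3 and 4). The calibration used by eFDP can be wrong by order $\rho$ for every $K$, even when its parameters are known.
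- **A limit law.** Theorem 3 gives the asymptotic distribution of the FDP of the new procedure.

Several ingredients are borrowed. The interaction expansion is that of Bahadur (1961). Our pilot estimator is the classical moment solution for three measurements; see Hall and Zhou (2003). Weights that isolate one mixture component appear in Bonhomme et al. (2016). Combinations of such weights whose errors cancel to first order are used for latent variables by Zhou and Tchetgen Tchetgen (2024), Egami and Shin (2026) and Guo et al. (2026). Our correction is a higher-order relative of these, in the spirit of Mackey et al. (2018). We use it to cancel the effect of dependence on the realized number of false discoveries.

Section 2 introduces the oracle and the interactions. Section 3 estimates the empirical null, Section 4 treats FDP control, and Section 5 discusses limitations. The proofs are in the supplementary material that follows the references.

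## 2 Oracle FDP Control and Empirical Interactions

Let $Z_i=(Z_{i,1},\dots,Z_{i,K})$ be the statistics for hypothesis $i$, where $K\ge3$ is fixed. They form a $p\times K$ array with no ties within a column. Small values are evidence against the null. The null and alternative index sets $\mathcal H_0,\mathcal H_1$ have sizes $p_0,p_1\ge1$. Put
$$\lambda_m=p_m/p,\qquad v=\lambda_0\lambda_1,\qquad q=\lceil K/2\rceil .$$
Let $\mathbb F_m$ be the empirical c.d.f. of $\{Z_i:i\in\mathcal H_m\}$, with marginals $\mathbb F_{m,k}$. Write $\bar{\mathbb F}_k=\lambda_0\mathbb F_{0,k}+\lambda_1\mathbb F_{1,k}$, which is observed, and $D_k=\mathbb F_{1,k}-\mathbb F_{0,k}$. Arguments range over $[-\infty,\infty]$, and $\|\cdot\|$ is the supremum norm.

By the median of $K$ numbers we mean the $q$th smallest, in agreement with the formula in Condition 5 of ZLJY. The oracle rejection sets are
$$\mathcal R^\circ(t)=\{i:\operatorname{median}_k\mathbb F_{0,k}(Z_{i,k})\le t\},\qquad t\in[0,1].$$
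Such a set has $R^\circ(t)$ elements, of which $V^\circ(t)$ are null. Let
$$Q(u_1,\dots,u_K)=\sum_{|S|\ge q}c_S\prod_{k\in S}u_k,\qquad c_S=(-1)^{|S|-q}\binom{|S|-1}{q-1}.\tag{1}$$
This is the probability that at least $q$ of $K$ independent events with probabilities $u_k$ occur. Put $M(t)=Q(t,\dots,t)$.

The eFDP procedure rests on the approximation $V^\circ(t)\approx p_0M(t)$. Its accuracy depends on the *empirical interactions*
$$\Gamma_{m,S}(z)=\frac1p\sum_{i\in\mathcal H_m}\prod_{k\in S}\{I(Z_{i,k}\le z_k)-\mathbb F_{m,k}(z_k)\},\qquad \Delta_s=\max_{m}\max_{|S|\ge s}\|\Gamma_{m,S}\|.$$
Interactions of order one vanish, and $1\ge\Delta_2\ge\Delta_3\ge\cdots$. Moreover,
$$2^{-K}\Delta_2\le\max_m\lambda_m\Big\|\mathbb F_m-\prod_k\mathbb F_{m,k}\Big\|\le2^K\Delta_2.\tag{2}$$
Indeed, $\lambda_m(\mathbb F_m-\prod_k\mathbb F_{m,k})=\sum_{|S|\ge2}\Gamma_{m,S}\prod_{k\notin S}\mathbb F_{m,k}$. Conversely, expanding the product in $\Gamma_{m,S}$ expresses it through $2^{|S|}$ values of this difference, with coefficients in $[-1,1]$.

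When $v$ stays away from zero, Condition 1 of ZLJY therefore says that $\Delta_2=o(1/\log p)$. Higher interactions can be much smaller.

**Example 1 (dependent splits).** Within each group let the rows be i.i.d., with continuous marginals and copula density $1+\sum_{k<l}\vartheta_{kl}(1-2u_k)(1-2u_l)$, where $0<\sum|\vartheta_{kl}|\le1$. Then
$$\Delta_2=\tfrac1{16}\max_m\lambda_m\max_{k<l}|\vartheta_{kl}|+O_P(p^{-1/2}),\qquad \Delta_3=O_P(p^{-1/2}).$$

**Example 2 (heterogeneous hypotheses).** Let all entries be independent, and let the c.d.f. of each be uniformly within $\delta$ of the average for its group and column. Then $\Delta_s\le\delta^s+O_P(p^{-1/2})$.

For instance, let half of the nulls have c.d.f. $t+\delta t(1-t)$ on $[0,1]$ in every column, and the other half $t-\delta t(1-t)$. Then
$$V^\circ(t)/p_0-M(t)=\tfrac12\delta^2t^2(1-t)^2M''(t)+O(\delta^4)+O_P(p_0^{-1/2}).\tag{3}$$
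Since $M''(t)>0$ for $0<t<(q-1)/(K-1)$, the approximation $p_0M(t)$ undercounts the false discoveries by order $p_0\delta^2$ at these thresholds, whatever the value of $K$.

## 3 Higher-Order Estimation of the Empirical Null

### 3.1 Anchors and a pilot estimator

Fix an order $r$ with $2\le r\le q$; the main case is $r=q$. The estimator uses a set $J$ of $2r-1$ columns, cut points $a_k$ for $k\in J$, and a sign $\varsigma\in\{-1,1\}$. We call these the *anchors*. They may depend on the data in any way. Number the columns so that $1,2,3\in J$.

Let $\Sigma_{kl}(x,y)$ be the sample covariance, with divisor $p$, of $I(Z_{i,k}\le x)$ and $I(Z_{i,l}\le y)$ over all $i$. Abbreviate $\Sigma_{kl}=\Sigma_{kl}(a_k,a_l)$, and put
$$\Sigma_{123}=\frac1p\sum_i\prod_{k=1}^3\{I(Z_{i,k}\le a_k)-\bar{\mathbb F}_k(a_k)\},\qquad \beta=\frac{\Sigma_{123}}{\Sigma_{23}},\qquad\gamma=\frac{\Sigma_{12}\Sigma_{13}}{\Sigma_{23}}.$$
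Set $\hat d_1=\varsigma(\beta^2+4\gamma)^{1/2}$ and $\hat d_2=\hat d_1\Sigma_{23}/\Sigma_{13}$. The pilot estimator of $\lambda_0\mathbb F_{0,k}$ is
$$N^{(0)}_k(x)=\frac12\Big(1+\frac\beta{\hat d_1}\Big)\bar{\mathbb F}_k(x)-\frac{\Sigma_{kl}(x,a_l)}{\hat d_l},\tag{4}$$
where $l=2$ if $k=1$, and $l=1$ otherwise.

### 3.2 The majority correction

A *fit* is a collection of functions $N_1,\dots,N_K$ that vanish at $-\infty$ and have a common value $\hat\lambda_0$ at $\infty$. The pilot is a fit. Any fit defines
$$\hat F_{0,k}=\frac{N_k}{\hat\lambda_0},\qquad\hat F_{1,k}=\frac{\bar{\mathbb F}_k-N_k}{1-\hat\lambda_0},\qquad w_k(x)=\frac{\hat F_{1,k}(a_k)-I(x\le a_k)}{\hat F_{1,k}(a_k)-\hat F_{0,k}(a_k)}\quad(k\in J).$$
For a point $z$, put $g_k(x)=I(x\le z_k)$ and $h_k(x)=\hat F_{0,k}(z_k)w_k(x)$, both regarded as functions of the $k$th coordinate. For $A\subset J$ let
$$T_A=\prod_{k\in A}h_k\prod_{k\in J\setminus A}(g_k-h_k)\prod_{k\notin J}g_k .$$
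The $T_A$ sum to the indicator of $\{x\le z\}$. We retain those for which $A$ is a majority of $J$:
$$\psi_z=\sum_{|A|\ge r}T_A,\qquad N^+(z)=\frac1p\sum_{i=1}^p\psi_z(Z_i).\tag{5}$$

To see the purpose of this choice, suppose that the fit is exact. Then $h_k$ averages to zero over the alternatives, and $g_k-h_k$ averages to zero over the nulls. Each retained term has at least $r$ factors centered in the alternative group. Each discarded term has at least $r$ factors centered in the null group. Thus $N^+$ differs from $\lambda_0\mathbb F_0$ only by interactions of order $r$ or more.

The marginals $N^+(\infty,\dots,x,\dots,\infty)$ form a new fit. Starting from (4), we apply (5) $\lceil\log_2p\rceil$ times and call the last output $\hat N$, with marginals $\hat N_k$. If any step is undefined, we make no rejections. This does not happen under the conditions below.

### 3.3 Error bound

**Condition A.** For some $\kappa>0$, $|D_k(a_k)|\ge\kappa$ for all $k\in J$, and $\varsigma$ is the sign of $D_1(a_1)$.

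**Condition B.** $\Delta_2\le c_0v$, where $c_0=c_0(K,\kappa)>0$ is the constant fixed in the proof of Theorem 1.

Anchors satisfying Condition A can be found from the data.

**Proposition 1.** *Suppose that $\|D_k\|\ge\kappa_0>0$ for at least $2r-1$ columns, and let $(J,a)$ maximize $\min_{k\ne l\in J}|\Sigma_{kl}(a_k,a_l)|$. Suppose also that one of the following holds:*

*(i) $\lambda_0\ge1/2+\kappa_0$, and $\varsigma$ is the sign of $\beta$;*

*(ii) $D_k>-\kappa_0^2/2$ for all $k$, and $\varsigma=1$.*

*If $\Delta_2/v$ is below a constant depending only on $\kappa_0$, then Condition A holds with $\kappa=\kappa_0^2/2$.*

*Remark 1.* Condition A replaces Condition 4 of ZLJY. Taken literally, their condition fails when the two components are exchanged, so it must be read together with a rule that says which component is null. Rule (i) takes the larger group. Rule (ii) applies when the alternatives are approximately stochastically smaller. For $r=2$, Proposition 1 asks that the groups differ in three columns, which is the classical sufficient condition for identifiability (Hall and Zhou, 2003; Allman et al., 2009).

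**Theorem 1.** *There is $C=C(K,\kappa)$ such that every data set satisfying Conditions A and B obeys*
$$\|\hat N-\lambda_0\mathbb F_0\|\le C(\Delta_r+1/p).$$

*Remark 2.* Theorem 2 of ZLJY gives $L_2$ consistency of the marginals, without a rate. Theorem 1 is uniform and quantitative. It also recovers the *joint* null c.d.f., including its interactions of order below $r$.

## 4 FDP Control

### 4.1 The procedure and its finite-sample guarantee

Let $\tilde F_k(x)=\sup_{y\le x}\hat N_k(y)/\hat N_k(\infty)$. Sort the $Kp$ entries lexicographically by $(\tilde F_k(Z_{i,k}),k,Z_{i,k})$. For $0\le n\le Kp$, the first $n$ entries are those with $Z_{i,k}\le z_k(n)$. Here $z_k(n)$ is the largest of them in column $k$, or $-\infty$ if there is none.

Let $\mathcal R_n$ consist of the hypotheses with at least $q$ entries among the first $n$. It has $R_n$ elements, of which $V_n$ are null. These sets grow by at most one hypothesis at a time, in the order of the median estimated $p$-value.

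Write $z^S$ for $z$ with its coordinates outside $S$ replaced by $\infty$. By (1), $V_n=p\sum_Sc_S\lambda_0\mathbb F_0(z(n)^S)$. For a level $\alpha\in(0,1)$ we therefore define
$$\hat V_n=p\sum_{|S|\ge q}c_S\hat N(z(n)^S),\qquad\hat n=\max\{n:\hat V_n\le\alpha R_n\}.$$
The maximum exists because $\hat V_0=0$. The procedure rejects $\mathcal R=\mathcal R_{\hat n}$, and we write $R=R_{\hat n}$ and $V=V_{\hat n}$.

**Theorem 2.** *There is $C=C(K,\kappa)$ such that the following holds for every data set satisfying Conditions A and B, with $\mathcal E=C(p\Delta_r+1)$.*

*(a) $V\le\alpha R+\mathcal E$. If $R<p$, then also $V\ge\alpha R-\mathcal E$.*

*(b) $\mathcal R\supset\mathcal R^\circ(t)$ for every $t$ with $V^\circ(t)\le\alpha R^\circ(t)-\mathcal E$.*

*(c) If $\mathcal B:=\max_t\{\alpha R^\circ(t)-V^\circ(t)\}\ge\mathcal E$, then $\mathrm{FDP}\le\alpha+\mathcal E/\mathcal B$. If in addition $R<p$, then $|\mathrm{FDP}-\alpha|\le\mathcal E/\mathcal B$.*

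**Corollary 1.** *Assume Conditions 1, 3 and 5 of ZLJY, with $o(1)$ in place of $o(1/\log p)$. Choose the anchors as in Proposition 1, and suppose that its separation and labeling assumptions hold for all large $p$. Then, almost surely,*
$$\mathrm{FDP}\le\alpha+O(\Delta_r+1/p)=\alpha+o(1).$$
*If $\lim\lambda_0>\alpha$, then $|\mathrm{FDP}-\alpha|=O(\Delta_r+1/p)$.*

*Remark 3.* Theorem 2 also applies when $\Delta_2$ does not tend to zero. Consider Example 1 with $K\ge5$, $r=3$, separated groups of comparable sizes, and small fixed $\vartheta_{kl}$. Every pair of splits may be dependent, yet $\mathrm{FDP}=\alpha+O_P(p^{-1/2})$ whenever $\mathcal B$ is of order $p$ and $\lim\lambda_0>\alpha$. The theorem allows a vanishing proportion of alternatives as well: under Conditions A and B, asymptotic control needs only $p\Delta_r+1=o(\mathcal B)$.

### 4.2 Rate and limiting distribution

We now let $p\to\infty$ and take the splits to be independent, as they are when computed from disjoint sets of subjects. The maximal correlation of two variables is the largest correlation between functions of them. For a Gaussian copula it equals the absolute value of the underlying correlation (Gebelein, 1941).

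**Condition C.** The sets $\mathcal H_m$ are nonrandom, and $\lambda_m\to\lambda_m^*\in(0,1)$. The $K$ columns are independent. For $i\in\mathcal H_m$, the variable $Z_{i,k}$ has a fixed continuous c.d.f. $F_{m,k}$. The maximal correlation of $Z_{i,k}$ and $Z_{j,k}$ is at most $\rho_{ij}\in[0,1]$, where $\rho_{ii}=1$.

The $\rho_{ij}$ may depend on $p$ and are not used by the procedure. Put
$$\epsilon_s=\Big(p^{-2}\sum_{i,j}\rho_{ij}^s\Big)^{1/2}\ge p^{-1/2}.$$

**Condition D.** (i) $F_{1,k}=G_k\circ F_{0,k}$ with $G_k$ continuous on $[0,1]$. The function
$$H(t)=(1-\alpha)\lambda_0^*M(t)-\alpha\lambda_1^*Q(G_1(t),\dots,G_K(t))$$
has a zero $t^*\in(0,1)$ and is positive on $(t^*,1]$. The $G_k$ are continuously differentiable near $t^*$, and $H'(t^*)>0$.

(ii) The set $J$ is fixed, $\varsigma=1$, and $a_k$ is the sample median of column $k$. For $k\in J$ we have $F_{1,k}(a_k^*)>F_{0,k}(a_k^*)$, where $a_k^*$ is a median of $\lambda_0^*F_{0,k}+\lambda_1^*F_{1,k}$.

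**Example 3.** Let all $G_k$ equal one strictly concave $G$ that is continuously differentiable on $(0,1)$. With the anchors in (ii), Condition D holds whenever $\lambda_0^*/\{\lambda_0^*+\lambda_1^*G'(0+)^q\}<\alpha<\lambda_0^*$. For a Gaussian shift this covers every $\alpha<\lambda_0^*$.

Choose $z_k^*$ with $F_{0,k}(z_k^*)=t^*$. Let $\psi_z^*$ be the function in (5) formed with $F_{m,k}$ and $a_k^*$ in place of $\hat F_{m,k}$ and $a_k$. Define
$$\phi_1=-\sum_Sc_S\psi^*_{(z^*)^S},\qquad\phi_0(x)=\phi_1(x)+I(\#\{k:x_k\le z_k^*\}\ge q),$$
$$\pi^*=\frac{\lambda_0^*M(t^*)}\alpha,\qquad U_p=\frac1{p\pi^*}\sum_{m=0}^1\sum_{i\in\mathcal H_m}\phi_m(Z_i).$$

**Theorem 3.** *Assume Conditions C and D, and let $\epsilon_r\to0$.*

*(a) $\mathrm{FDP}-\alpha=O_P(\epsilon_r)$. If $\epsilon_1^r=o(\epsilon_r)$, then $\mathrm{FDP}-\alpha=U_p+o_P(\epsilon_r)$.*

*(b) Suppose that each column has a Gaussian copula, and that $\rho_{ij}=\varrho(|i-j|)$ for a fixed sequence with $\sum_n\varrho(n)^r<\infty$. Then $p\operatorname{var}(U_p)$ is bounded. Along any subsequence on which it tends to $\sigma^2$,*
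$$\sqrt p\,(\mathrm{FDP}-\alpha)\Rightarrow\mathcal N(0,\sigma^2).$$

*Remark 4.* For independent tests, $\sigma^2=(\pi^*)^{-2}\sum_m\lambda_m^*\int\phi_m^2\,d\prod_kF_{m,k}$. Gaussian compound symmetry reduces to this case after conditioning on the common factors. If $\varrho(n)\asymp n^{-D}$ and $r=q$, the rate in (a) is $p^{-qD/2}$ for $D<1/q$, and (b) applies for every $D>1/q$. Any polynomial decay of the correlations thus gives the rate $p^{-1/2}$ with a sufficiently large fixed number of splits.

### 4.3 Optimality

**Theorem 4.** *Fix $\alpha,\lambda_0^*\in(0,1)$ and continuous c.d.f.s with $1/\Lambda\le dF_{1,k}/dF_{0,k}\le\Lambda$. There is $c>0$ such that the following holds for $p\ge1/c$ and every procedure. The procedure may be randomized and may use these c.d.f.s.*

*(a) For each $\rho\in[0,c]$ there is a model with independent columns, marginals $F_{m,k}$, maximal correlations at most $\rho$ between distinct tests, and $|\lambda_0-\lambda_0^*|\le\rho+p^{-1/3}$, in which*
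$$P\{|\mathrm{FDP}-\alpha|\ge c(\rho^{q/2}+p^{-1/2})\}\ge c.$$

*(b) For each $\omega\in(0,1/2]$ there are two models with i.i.d. labeled rows, both having $\Delta_{q+1}=o_P(1)$ and $\Delta_2\le\omega+o_P(1)$, in one of which $P(|\mathrm{FDP}-\alpha|\ge c\omega)\ge c$. Their group marginals tend to $F_{m,k}$ as $\omega\to0$.*

*Remark 5.* As $\rho\to0$, the models in (a) satisfy Condition C with $\epsilon_q\asymp\rho^{q/2}+p^{-1/2}$. They satisfy Condition D for the marginals of Example 3 with $G'$ bounded above and away from zero. Hence Theorem 3(a) with $r=q$ attains the minimax rate for bringing the FDP to $\alpha$. Part (b) shows that $\Delta_q$ cannot be replaced by $\Delta_{q+1}$ in Theorem 2(c).

For comparison, multiply $\delta$ in the second part of Example 2 by an independent random sign in each column. The nulls then have uniform marginals and maximal correlation $\rho=\delta^2/3$. With probability $2^{1-K}$ all signs agree, and (3) gives an error of order $\rho$ for the calibration $p_0M(t)$.

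## 5 Discussion

Knowing the empirical null marginals removes the first-order effect of dependence on the FDP. Each additional pair of splits removes one more order, and Theorem 4 shows that this is the most that can be gained.

The results have several limitations. The constants deteriorate as $K$ grows or $\kappa$ shrinks, and finer splitting weakens each statistic, so the theory does not determine $K$ for a given sample. We do not treat mixtures whose groups differ in only two columns. The limit law concerns our procedure; that of the original likelihood-based eFDP remains open, as does estimation of $\sigma^2$ under unknown dependence. We report no numerical experiments.

---

# Supplementary Material: Technical Details

## S.1 Notation and proofs of Examples 1–3

Write $\mu_mf=p^{-1}\sum_{i\in\mathcal H_m}f(Z_i)$ and $Ff=\int f\,dF$. In S.2–S.4, constants depend only on $K$ and $\kappa$, or on $\kappa_0$ in Proposition 1.

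For independent rows, $\lambda_m\|\mathbb F_m-E\mathbb F_m\|=O_P(p^{-1/2})$, because orthants form a Vapnik–Chervonenkis class. Also, $\Gamma_{m,S}/\lambda_m$ is a fixed polynomial in values of $\mathbb F_m$. It therefore suffices to compute the interactions of $E\mathbb F_m$.

In Example 1, the interaction of a pair is $\vartheta_{kl}u_k(1-u_k)u_l(1-u_l)$. Higher interactions vanish, since each term of the density involves at most two coordinates.

In Example 2, an interaction is an average of products of $|S|$ numbers bounded by $\delta$. In the special case, $\mathbb F_{0,k}$ is uniformly within $O_P(p_0^{-1/2})$ of the uniform c.d.f. Hence $V^\circ(t)/p_0$ is, up to $O_P(p_0^{-1/2})$, the average of the two values $M(t\pm\delta t(1-t))$. Taylor's formula gives (3).

For Example 3, note that $M'(t)\propto t^{q-1}(1-t)^{K-q}$. Put $\chi(t)=tM'(t)/M(t)$. Then
$$1/\chi(t)=\int_0^1y^{q-1}\Big(\frac{1-ty}{1-t}\Big)^{K-q}dy,$$
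so $\chi$ is decreasing. Strict concavity gives $G(t)>t$ and $tG'(t)<G(t)$. Therefore
$$t\frac d{dt}\log\frac{M(G(t))}{M(t)}=\chi(G(t))\frac{tG'(t)}{G(t)}-\chi(t)<0.$$
The ratio $M(G(t))/M(t)$ thus decreases from $G'(0+)^q$ to $1$ with negative derivative, which gives D(i). The inequality $G(t)>t$ gives D(ii). ∎

## S.2 Preliminaries

Call a function *$b$-simple* if it equals $b_0+b_1I(\cdot\le x_1)+b_2I(\cdot\le x_2)$ with $\sum|b_l|\le b$.

**Lemma 1.** *Let $f_1,\dots,f_K$ be $b$-simple, with $b\ge1$. If $|\mathbb F_{m,k}f_k|\le\eta\le1$ for at least $r$ indices $k$, then*
$$\Big|\mu_m\prod_kf_k\Big|\le(2b)^K(\Delta_r+\Delta_2\eta+\lambda_m\eta^2).$$

*Proof.* Expand
$$\mu_m\prod_kf_k=\sum_S\Big\{\mu_m\prod_{k\in S}(f_k-\mathbb F_{m,k}f_k)\Big\}\prod_{k\notin S}\mathbb F_{m,k}f_k .$$
By multilinearity, a term with $|S|\ge r$ is at most $b^K\Delta_r$ in absolute value. If $2\le|S|<r$, one of the small means occurs as a factor, and the bound is $b^K\Delta_2\eta$. Terms with $|S|=1$ vanish. The term with $S=\emptyset$ is at most $\lambda_mb^K\eta^r$, and $r\ge2$. ∎

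The *error* of a fit is $e=\max_k\|N_k-\lambda_0\mathbb F_{0,k}\|$.

**Lemma 2.** *Under Condition A, if $\Delta_2/v$ is small enough, the pilot has error at most $C_0\Delta_2$.*

*Proof.* We have $\mathbb F_{0,k}-\bar{\mathbb F}_k=-\lambda_1D_k$ and $\mathbb F_{1,k}-\bar{\mathbb F}_k=\lambda_0D_k$. Put $d_k=D_k(a_k)$. Centering the indicators within each group gives
$$|\Sigma_{kl}(x,y)-vD_k(x)D_l(y)|\le2\Delta_2\quad(k\ne l),\qquad|\Sigma_{123}-v(\lambda_0-\lambda_1)d_1d_2d_3|\le5\Delta_2.\tag{6}$$
With $\delta=\Delta_2/v$, it follows that
$$\beta=(\lambda_0-\lambda_1)d_1+O(\delta),\qquad\gamma=v\{d_1^2+O(\delta)\}.\tag{7}$$
Since $(\lambda_0-\lambda_1)^2+4v=1$ and $\varsigma$ is the sign of $d_1$, we get $\hat d_1=d_1+O(\delta)$, and then $\hat d_2=d_2+O(\delta)$.

Put $\hat\lambda_0=(1+\beta/\hat d_1)/2$ and $\hat\lambda_1=1-\hat\lambda_0$. Then
$$\hat\lambda_m=\lambda_m+O(\delta),\qquad \hat\lambda_0\hat\lambda_1=\gamma/\hat d_1^2=v\{1+O(\delta)\}.$$
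Take $m$ with $\lambda_m\le1/2$. Dividing the product by $\hat\lambda_{1-m}$ gives $\hat\lambda_m=\lambda_m\{1+O(\delta)\}$. As $\lambda_m\le2v$, we obtain $\hat\lambda_0-\lambda_0=O(v\delta)$.

Finally, (6) gives $\Sigma_{kl}(x,a_l)/\hat d_l=vD_k(x)+O(v\delta)$ uniformly in $x$. The claim follows by comparing (4) with $\lambda_0\mathbb F_{0,k}=\lambda_0\bar{\mathbb F}_k-vD_k$. ∎

**Lemma 3.** *Under Condition A there are $c_1,C_1>0$ such that a fit with error $e\le c_1v$ satisfies*
$$\|N^+-\lambda_0\mathbb F_0\|\le C_1\{\Delta_r+(\Delta_2+e)e/v\}.$$

*Proof.* Take $c_1\le\kappa/16$. Then $|\hat\lambda_0-\lambda_0|\le e\le\min_m\lambda_m/2$, and so
$$\|\hat F_{m,k}-\mathbb F_{m,k}\|\le4e/\lambda_m\le\kappa/4.\tag{8}$$
The denominator of $w_k$ is therefore at least $\kappa/2$ in absolute value, and every factor of $T_A$ is $(13/\kappa)$-simple.

By (8), $|\mathbb F_{1,k}w_k|\le Ce/\lambda_1$ and $|\mathbb F_{0,k}w_k-1|\le Ce/\lambda_0$. Hence, uniformly in $z$,
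$$|\mathbb F_{1,k}h_k|\le Ce/\lambda_1,\qquad|\mathbb F_{0,k}(g_k-h_k)|\le Ce/\lambda_0\qquad(k\in J).\tag{9}$$
Since $\sum_AT_A=\prod_kg_k$,
$$\lambda_0\mathbb F_0(z)-N^+(z)=\sum_{|A|<r}\mu_0T_A-\sum_{|A|\ge r}\mu_1T_A.\tag{10}$$
In the first sum $|J\setminus A|\ge r$, because $|J|=2r-1$. Lemma 1 thus applies to every term with $\eta=Ce/\lambda_m$, which is at most one when $c_1$ is small. The inequality $\lambda_m\ge v$ completes the proof. ∎

## S.3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $\Delta_2\le v\kappa_0^2/8$. By (6), the maximized quantity is at least $v\kappa_0^2-2\Delta_2$. Applying (6) at the maximizer gives $v|d_kd_l|\ge v\kappa_0^2-4\Delta_2$ for distinct $k,l\in J$. Since $|d_l|\le1$, we have $|d_k|\ge\kappa_0^2/2$.

In case (ii) this forces $d_1>0$. In case (i) we use (7), whose derivation did not involve $\varsigma$. It shows that $\beta$ has the sign of $d_1$ when $\Delta_2/v$ is small. ∎

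*Proof of Theorem 1.* Enlarge $C_0$ so that $C_0\ge2C_1$. Choose $c_0$ so small that Lemma 2 applies, $C_0c_0\le c_1$, and $C_1(1+C_0)c_0\le1/2$.

Let $e_0$ be the error of the pilot. For $j\ge1$, let $e_j$ be the uniform distance between the $j$th output of (5) and $\lambda_0\mathbb F_0$; it also bounds the error of the resulting fit. If $e_j\le C_0\Delta_2$, Lemma 3 gives
$$e_{j+1}\le C_1\Delta_r+e_j/2\le C_0\Delta_2 .$$
By induction, for all $j$,
$$e_j\le C_0\Delta_2\qquad\text{and}\qquad e_j\le2C_1\Delta_r+2^{-j}C_0.\tag{11}$$
Take $j=\lceil\log_2p\rceil$. ∎

## S.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $e=\|\hat N-\lambda_0\mathbb F_0\|$. Then $\max_n|\hat V_n-V_n|\le Cpe$, and $pe\le C(p\Delta_r+1)$ by Theorem 1. The definition of $\hat n$ gives
$$V_{\hat n+1}-\hat V_{\hat n+1}-1\le V-\alpha R\le V_{\hat n}-\hat V_{\hat n}.\tag{12}$$
The left inequality requires $\hat n<Kp$, which holds if $R<p$. It uses $V_{\hat n+1}\le V+1$ and $\hat V_{\hat n+1}>\alpha R_{\hat n+1}\ge\alpha R$. This proves (a).

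For (b), taking a running supremum does not increase the uniform distance to a nondecreasing function. So (8) gives $\|\tilde F_k-\mathbb F_{0,k}\|\le\eta:=4e/\lambda_0$. Let $n$ be the number of entries with $\tilde F_k(Z_{i,k})\le t+\eta$. Then $\mathcal R_n\supset\mathcal R^\circ(t)$.

Any $i\in\mathcal R_n\setminus\mathcal R^\circ(t)$ has an entry with $\mathbb F_{0,k}(Z_{i,k})\in(t,t+2\eta]$. Over the nulls, the values $\mathbb F_{0,k}(Z_{i,k})$ in each column are exactly $1/p_0,\dots,1$. Hence at most $K(2\eta p_0+1)=K(8pe+1)$ such indices are null. If the constant in $\mathcal E$ is large enough, then
$$\hat V_n\le V^\circ(t)+\mathcal E\le\alpha R^\circ(t)\le\alpha R_n.$$
Thus $\hat n\ge n$, which proves (b).

For (c), apply (b) at a maximizing $t$ to get $R\ge R^\circ(t)\ge\mathcal B$, and divide the inequalities in (a) by $R$. ∎

*Proof of Corollary 1.* By (2), $\Delta_2/v\to0$, so Conditions A and B hold for large $p$. On the data, each event $\{\mathbb F_{0,k}(Z_{i,k})\le t\}$ has the form $\{Z_{i,k}\le z_k\}$. By (1) and (2),
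$$V^\circ(t)/p_0\to M(t),\qquad\{R^\circ(t)-V^\circ(t)\}/p_1\to Q(G_1^*(t),\dots,G_K^*(t)),$$
where $G_k^*$ are the limits in Condition 5 of ZLJY. That condition supplies a $t$ at which $\alpha\lambda_1^*Q(G_1^*(t),\dots,G_K^*(t))>(1-\alpha)\lambda_0^*M(t)$. Hence $\liminf\mathcal B/p>0$, and Theorem 2(c) applies. If $\lim\lambda_0>\alpha$, Theorem 2(a) rules out $R=p$ for large $p$. ∎

## S.5 Proof of Theorem 3

Put $\tau=\epsilon_r^{1/r}\to0$ and $\ell=\log(1/\tau)$. Jensen's inequality for $s<r$, and $\rho_{ij}\le1$ for $s\ge r$, give $\epsilon_s\le\tau^{s\wedge r}$. Also $1/p\le\tau^{2r}$.

For $f=(f_1,\dots,f_K)$ define
$$X_{m,S}(f)=\mu_m\prod_{k\in S}(f_k-F_{m,k}f_k).$$
Write $X_{m,S}(z)$ when $f_k=I(\cdot\le z_k)$. For $S\ne\emptyset$, independence of the columns and the bound on maximal correlations yield
$$EX_{m,S}(f)^2\le\epsilon_{|S|}^2\prod_{k\in S}F_{m,k}f_k^2.\tag{13}$$

We need a uniform version of (13). Its proof adapts the dyadic argument of Rademacher and Menshov.

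**Lemma 4.** *Let $S\neq\emptyset$, and let $W_k$ be nonrandom intervals with masses $|W_k|=F_{m,k}(W_k)$. For large $p$,*
$$E\sup|X_{m,S}(1_{B_1},\dots,1_{B_K})|\le C\Big\{\ell^{|S|}\tau^{|S|\wedge r}\prod_{k\in S}|W_k|^{1/2}+\tau^{2r}\Big\},$$
*where the supremum is over intervals $B_k\subset W_k$ and $C$ depends only on $K$.*

*Proof.* By multilinearity it suffices to treat initial segments of the $W_k$. Let $l_0=\lceil2r\log_2(1/\tau)\rceil$ and $b=\lceil p2^{-l_0}\rceil$. For each column $k$ and each $0\le l\le l_0$ we form two families of vectors indexed by $\mathcal H_m$.

- Cut $W_k$ by repeated halving into $2^l$ intervals of equal mass. The first family consists of the vectors $(1_B(Z_{i,k})-F_{m,k}(B))_i$ for these intervals $B$. Call the intervals at level $l_0$ *cells*.
- Sort the observations of group $m$ within each cell, and cut each list into consecutive complete blocks of size $2^lb$. The second family consists of the indicator vectors of these blocks.

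Each family $\mathcal Y$ depends only on column $k$, and
$$\Big|E\sum_{y\in\mathcal Y}y_iy_j\Big|\le|W_k|(\rho_{ij}+2^{-l_0}).\tag{14}$$
For the first kind this follows from the bound on maximal correlation. For the second kind, the sum lies between zero and the indicator that $Z_{i,k}$ and $Z_{j,k}$ share a cell. That event has probability at most $\sum_{\text{cells }B}\{F_{m,k}(B)^2+\rho_{ij}F_{m,k}(B)\}$, which gives (14).

An initial segment consists of some full cells and an initial part of one more cell. Expand in base two both the number of full cells and the number of complete $b$-blocks in the partial cell. This writes the centered indicator vector of the segment as $y+y'$, where $y$ is a sum of at most one vector from each family. Moreover $|y_i|\le1$ and
$$\sum_i|y_i'|\le b-1+p2^{-l_0}\le2p2^{-l_0}.$$
Dropping $y'$ in all columns changes $X_{m,S}$ by at most $2K2^{-l_0}\le2K\tau^{2r}$.

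Now choose one family $\mathcal Y_k$ for each $k\in S$. Bound the maximum by the sum, and use (14) and independence of the columns:
$$E\max_{y^{(k)}\in\mathcal Y_k}\Big(\frac1p\sum_i\prod_{k\in S}y_i^{(k)}\Big)^2\le\frac1{p^2}\sum_{i,j}(\rho_{ij}+2^{-l_0})^{|S|}\prod_{k\in S}|W_k|\le C\tau^{2(|S|\wedge r)}\prod_{k\in S}|W_k| .$$
There are $(2l_0+2)^{|S|}$ such choices. Summing the square roots proves the lemma. ∎

Say that a random point $\hat x$ *tracks* $x^*$ in column $k$ if there are nonrandom $x_p$ such that, for $m=0,1$,
$$F_{m,k}(x_p)\to F_{m,k}(x^*),\qquad P\{|F_{m,k}(\hat x)-F_{m,k}(x_p)|\le\tau^{1/2}\}\to1 .$$
If $\hat x_k$ tracks $x_k^*$ for every $k\in S$, then
$$X_{m,S}(\hat x)=X_{m,S}(x^*)+o_P(\tau^{|S|\wedge r}).\tag{15}$$
To verify this, change one coordinate at a time. For the passage from $\hat x$ to $x_p$, apply Lemma 4 with one window of mass at most $2\tau^{1/2}$, and use $\ell^K\tau^{1/4}\to0$. For the passage from $x_p$ to $x^*$, apply (13).

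*Proof of Theorem 3(a).*

**Step 1: Conditions A and B.** We have
$$\lambda_m\mathbb F_m=\sum_SX_{m,S}\prod_{k\notin S}F_{m,k},\qquad\Gamma_{m,S}=\sum_{S'\subset S}X_{m,S'}\prod_{k\in S\setminus S'}\Big(-\frac{X_{m,\{k\}}}{\lambda_m}\Big).$$
Lemma 4 with $W_k=\mathbb R$ therefore gives
$$\Big\|\mathbb F_m-\prod_kF_{m,k}\Big\|=O_P(\ell^K\tau),\qquad\Delta_2=O_P(\ell^K\tau^2)=o_P(\tau).\tag{16}$$
The increments of $F_{m,k}$ are at most $1/\lambda_m$ times those of $\lambda_0F_{0,k}+\lambda_1F_{1,k}$. Taking $x_p$ to be a median of this mixture shows that $a_k$ tracks $a_k^*$. Thus Conditions A and B hold, for a fixed $\kappa$, with probability tending to one.

**Step 2: the threshold.** Put $\zeta=\tau^{3/4}$. By (11) and (16), with probability tending to one, each of
$$\Big\|\mathbb F_m-\prod_kF_{m,k}\Big\|,\qquad\|\tilde F_k-F_{0,k}\|,\qquad\max_n|\hat V_n-V_n|/p,\qquad1/p_0$$
is at most $\zeta$. We work on this event.

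In each column, the numbers $F_{0,k}(Z_{i,k})$ leave only gaps of length $O(\zeta)$ in $[0,1]$. The entries are sorted by these numbers up to an error $\zeta$. Put $u_n=F_{0,1}(z_1(n))$. Then $u_n$ increases from $0$ to $1-O(\zeta)$ in steps of size $O(\zeta)$, and $F_{0,k}(z_k(n))=u_n+O(\zeta)$ uniformly in $k$ and $n$.

Let $H_p$ be $H$ with $\lambda_m$ in place of $\lambda_m^*$. By (1) and uniform continuity of the $G_k$, we have $(\hat V_n-\alpha R_n)/p=H(u_n)+o(1)$ uniformly in $n$. For $u_n$ in a small fixed neighborhood of $t^*$, differentiability sharpens this to $H_p(u_n)+O(\zeta)$.

On that neighborhood $H_p'$ is bounded below by a positive constant, and $H_p$ has a zero $t_p\to t^*$. To the right of the neighborhood, $H$ is bounded below by a positive constant. For a large constant $C$, the inequality $\hat V_n\le\alpha R_n$ therefore fails whenever $u_n>t_p+C\zeta$, and holds for some $n$ with $u_n\ge t_p-C\zeta$.

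It follows that $\hat n<Kp$, and that $u_{\hat n}$ and $u_{\hat n+1}$ are both $t_p+O(\zeta)$. Hence $z_k(\hat n)$ and $z_k(\hat n+1)$ track $z_k^*$. Since $H(t^*)=0$, we also have $R/p\to\pi^*$ in probability.

**Step 3: the expansion.** Let $n=\hat n$ or $n=\hat n+1$. By (10), $(V_n-\hat V_n)/p$ is a fixed linear combination of terms $\mu_m\prod_k\hat f_k$. The quantity $\pi^*U_p$ is the same combination of their population versions $\mu_m\prod_kf_k$.

Each $\hat f_k$ is a linear combination of $1$, $I(\cdot\le a_k)$ and $I(\cdot\le z_k(n))$. Its coefficients converge in probability to those of $f_k$. By (13) and (15),
$$X_{m,S}(\hat f)=X_{m,S}(f)+o_P(\tau^{|S|\wedge r})=O_P(\tau^{|S|\wedge r}).\tag{17}$$

Each term has a set $A'$ of at least $r$ indices for which $F_{m,k}f_k=0$. By (9), (11) and (16), the same indices satisfy $\mathbb F_{m,k}\hat f_k=o_P(\tau)$. Consequently,
$$F_{m,k}\hat f_k=\mathbb F_{m,k}\hat f_k-X_{m,\{k\}}(\hat f)/\lambda_m=O_P(\epsilon_1)+o_P(\tau),\qquad k\in A'.\tag{18}$$

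Now expand
$$\mu_m\prod_k\hat f_k=\sum_SX_{m,S}(\hat f)\prod_{k\notin S}F_{m,k}\hat f_k.$$
By (17), the terms with $S\supset A'$ add up to $\mu_m\prod_kf_k+o_P(\tau^r)$, and $\mu_m\prod_kf_k=O_P(\tau^r)$. Any other term contains at least $\max(1,r-|S|)$ factors of the form (18). Since $\epsilon_1\le\tau$, such a term is $O_P(\epsilon_1\tau^{r-1})+o_P(\tau^r)$.

Insert these expansions into both ends of (12) and divide by $R$. This gives
$$\mathrm{FDP}-\alpha=U_p+O_P(\epsilon_1\tau^{r-1})+o_P(\tau^r),\qquad U_p=O_P(\tau^r).$$
Both claims follow, because $\tau^r=\epsilon_r$ and $\epsilon_1\le\tau$. ∎

*Proof of Theorem 3(b).* For $d\ge r$ and $1\le s<d$, Hölder's inequality gives
$$\sum_{n<p}\varrho(n)^s\le n_0+p^{1-s/d}\Big\{\sum_{n\ge n_0}\varrho(n)^d\Big\}^{s/d}$$
for every $n_0$. Hence
$$\sum_{n<p}\varrho(n)^s=o(p^{1-s/d}).\tag{19}$$
In particular $\epsilon_r\asymp p^{-1/2}$ and $\epsilon_1^r=o(\epsilon_r)$. By part (a), it remains to treat $\sqrt p\,U_p$.

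We follow the Wiener chaos proof of the Breuer–Major theorem, using Theorem 6.3.1 of Nourdin and Peccati (2012). It states that $\sum_{d\ge1}I_d(f_{p,d})$, with symmetric kernels $f_{p,d}$, converges in law to $\mathcal N(0,\sum_d\sigma_d^2)$ if:

- $d!\|f_{p,d}\|_2^2\to\sigma_d^2$ for each $d$, and $\sum_d\sigma_d^2<\infty$;
- $\sup_p\sum_{d>d_0}d!\|f_{p,d}\|_2^2\to0$ as $d_0\to\infty$;
- the contractions satisfy $\|f_{p,d}\otimes_sf_{p,d}\|_2\to0$ for $1\le s<d$.

For $i\in\mathcal H_m$, express $\phi_m(Z_i)$ through the independent Gaussian variables $\Phi^{-1}(F_{m,k}(Z_{i,k}))$, $k\le K$. It is a sum of products, each with at least $r$ centered factors. Its Hermite components $\phi_{m,d}$ of total degree $d$ therefore vanish for $d<r$.

The covariance of the degree-$d$ components at $i\in\mathcal H_m$ and $j\in\mathcal H_{m'}$ is at most $\rho_{ij}^d\|\phi_{m,d}\|_2\|\phi_{m',d}\|_2$ in absolute value. The kernels of $\sqrt p\,U_p$ thus satisfy
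$$d!\|f_{p,d}\|_2^2\le C(\|\phi_{0,d}\|_2^2+\|\phi_{1,d}\|_2^2),$$
with $C$ free of $p$ and $d$. This bounds the variance and gives the second requirement. The first holds along a further subsequence of any subsequence, by a diagonal argument.

For the third, $f_{p,d}$ is $p^{-1/2}$ times a sum over $i$ of fixed linear combinations of tensor products of the unit vectors representing the Gaussian variables in row $i$. Therefore
$$\|f_{p,d}\otimes_sf_{p,d}\|_2^2\le\frac{C_d}{p^2}\sum_{i,j,i',j'}\rho_{ij}^s\,\rho_{i'j'}^s\,\rho_{ii'}^{d-s}\,\rho_{jj'}^{d-s}.$$
Since $\rho_{i'j'}^s\rho_{jj'}^{d-s}\le\rho_{i'j'}^d+\rho_{jj'}^d$, the sum of these two factors over $j'$ is bounded. By (19), what remains is $p^{-1}o(p^{1-s/d})\,o(p^{s/d})=o(1)$.

Finally, the second requirement shows that $\sum_d\sigma_d^2=\sigma^2$ along every such further subsequence. ∎

## S.6 Proof of Theorem 4

We compare two labelings of the same data distribution, as Roquain and Verzelen (2022) do. In part (a) they come from priors with matching moments, a standard device for lower bounds (see Cai and Low, 2011).

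**Lemma 5.** *Let two joint laws $P_\pm$ of labels and data give the data the same distribution. Suppose that, given the data, the null indicators are independent, with probabilities $\eta_{\pm,i}\in[c_2,1-c_2]$ and $\eta_{+,i}-\eta_{-,i}\ge g\ge0$. Then, for every procedure, one of the two laws satisfies*
$$P_\pm\{|\mathrm{FDP}-\alpha|\ge c(g+p^{-1/2})\}\ge c,\qquad c=c(c_2,\alpha)>0.$$

*Proof.* Condition on the data and on any randomization, which fixes the rejection set. If $R=0$, then $|\mathrm{FDP}-\alpha|=\alpha$, and the event occurs for $c\le\alpha/2$.

Otherwise put $Y=V-\alpha R$. Under both laws its conditional variance is at least $c_2(1-c_2)R$, and its two conditional means differ by at least $gR$. Under one of the laws, therefore,
$$EY^2\ge c'(R+g^2R^2)\ge c'R^2(1/p+g^2).$$
The fourth central moment of a sum of independent Bernoulli variables is at most $3(\operatorname{var}Y)^2+\operatorname{var}Y$. Since the variance is bounded below, $EY^4\le C(EY^2)^2$. The Paley–Zygmund inequality gives $P(Y^2\ge EY^2/2)\ge1/(4C)$.

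In all cases, the sum of the two conditional probabilities is bounded below. Integrate over the common law of the data. ∎

*Proof of Theorem 4(a).*

**Step 1: the models.** Let $L_k=dF_{1,k}/dF_{0,k}$ and $\delta=(\rho/\Lambda)^{1/2}/q$. Put
$$\Theta_0=\{0,\delta,\dots,q\delta\},\qquad\Theta_1=\{1,1-\delta,\dots,1-q\delta\}.$$
Given $\theta_1,\dots,\theta_p\in\Theta_0\cup\Theta_1$, let $i\in\mathcal H_m$ when $\theta_i\in\Theta_m$. Draw independent uniform signs $\xi_1,\dots,\xi_K$. Given the signs, draw all entries independently. For $i\in\mathcal H_m$, the entry $Z_{i,k}$ has density
$$1+\{m+\xi_k(\theta_i-m)\}(L_k-1)$$
with respect to $F_{0,k}$. This is positive for small $\rho$.

For fixed $\theta_1,\dots,\theta_p$ the columns are independent, and the marginal of $Z_{i,k}$ is $F_{m,k}$. For distinct $i\in\mathcal H_m$ and $j\in\mathcal H_{m'}$,
$$\operatorname{cov}\{f(Z_{i,k}),g(Z_{j,k})\}=(\theta_i-m)(\theta_j-m')(F_{1,k}f-F_{0,k}f)(F_{1,k}g-F_{0,k}g).$$
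By the Cauchy–Schwarz inequality, $|F_{1,k}f-F_{0,k}f|$ is at most $\Lambda^{1/2}$ times the standard deviation of $f$ under either marginal. The maximal correlation is thus at most $\Lambda q^2\delta^2=\rho$.

**Step 2: matching moments.** We construct a signed measure $\nu$ on $\Theta_0\cup\Theta_1$. If $\rho=0$, take $\nu=0$. Otherwise put
$$\Omega_0(\theta)=\prod_{j=0}^q(\theta-j\delta),\qquad\Omega(\theta)=\Omega_0(\theta)\Omega_0(1-\theta),\qquad\nu(\{\theta\})=\frac{\delta^q}{\Omega'(\theta)} .$$
These weights stay bounded as $\delta\to0$. Up to a constant factor, $\nu$ is a divided difference on $2q+2$ nodes, so it annihilates polynomials of degree at most $2q$.

For such a polynomial $P$, the quantity $\delta^{-q}\int_{\Theta_0}P\,d\nu$ is the divided difference of $P(\theta)/\Omega_0(1-\theta)$ at $0,\delta,\dots,q\delta$. By the mean value theorem for divided differences,
$$\delta^{-q}\int_{\Theta_0}P\,d\nu=[\theta^q]\frac{P(\theta)}{(1-\theta)^{q+1}}+O(\delta),\tag{20}$$
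uniformly over $P$ with bounded coefficients. Here $[\theta^q]$ extracts a Taylor coefficient at zero.

Apply this to $P_x(\theta)=\prod_k\{1-\theta+\theta L_k(x_k)\}$, whose degree is at most $K\le2q$. After multiplying by $(1-\theta)+\theta$ if $K$ is odd, we can write
$$P_x(\theta)=\sum_{j=0}^{2q}b_j(x)\theta^j(1-\theta)^{2q-j},\qquad b_q(x)\ge\Lambda^{-q}.$$
The coefficient of $\theta^q$ in $\theta^j(1-\theta)^{q-1-j}$ is one for $j=q$ and zero for $j>q$. It is also zero for $j<q$, when the function is a polynomial of degree $q-1$. So the right side of (20) is $b_q(x)+O(\delta)$. For small $\rho$,
$$\int_{\Theta_0}P_x\,d\nu\ge\tfrac12\Lambda^{-q}\delta^q\quad\text{for all }x.\tag{21}$$

**Step 3: the two laws.** Let $\bar\pi$ spread mass $\lambda_0^*$ uniformly over $\Theta_0$ and mass $1-\lambda_0^*$ uniformly over $\Theta_1$. For a small constant $c_3$, the measures $\pi_\pm=\bar\pi\pm c_3\nu$ are probability measures with $\pi_\pm\ge\bar\pi/2$. By (20) with $P=1$, and because $q\ge2$, we can also ensure that $|\pi_\pm(\Theta_0)-\lambda_0^*|\le\rho$.

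Draw the $\theta_i$ independently from $\pi_+$ or from $\pi_-$, and condition on $\xi_1=\dots=\xi_K=1$. Under both priors the rows are i.i.d. with density $\int P_x\,d\bar\pi$ relative to $\prod_kF_{0,k}$. The posterior null probabilities are
$$\eta_\pm(x)=\int_{\Theta_0}P_x\,d\pi_\pm\Big/\int P_x\,d\bar\pi .$$
Since $\Lambda^{-K}\le P_x\le\Lambda^K$ on $[0,1]$, they are bounded away from zero and one. By (21), $\eta_+-\eta_-\ge c\rho^{q/2}$ everywhere.

Lemma 5 applies, and the conditioning event has probability $2^{-K}$. Under one of the priors, the event in the theorem therefore has probability bounded below. By Chebyshev's inequality, $|\lambda_0-\lambda_0^*|\le\rho+p^{-1/3}$ outside an event of prior probability at most $p^{-1/3}$. For large $p$, some fixed $\theta_1,\dots,\theta_p$ consequently has all the required properties. ∎

*Proof of Theorem 4(b).* Draw the rows independently from
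$$(1-\omega)\lambda_0^*\prod_kF_{0,k}+(1-\omega)(1-\lambda_0^*)\prod_kF_{1,k}+\omega\prod_{k\le q}F_{1,k}\prod_{k>q}F_{0,k}.$$
The first component is null and the second is non-null. The third is null in one model and non-null in the other. The posterior null probabilities are bounded away from zero and one and differ by at least $c\omega$, so Lemma 5 applies.

In each model, one group is a product distribution. The other is a mixture of two products whose marginals differ in at most $q$ columns, because $K-q\le q$. Let the weights of this mixture be $w$ and $1-w$, with $w$ the weight of the third component. For $|S|\ge2$, its interaction is the product over $k\in S$ of the marginal differences, multiplied by
$$w(1-w)^{|S|}+(1-w)(-w)^{|S|}.$$
This interaction vanishes for $|S|>q$ and is always at most $w$ in absolute value. Since $w$ times the probability of the group equals $\omega$, the argument of S.1 gives $\Delta_{q+1}=o_P(1)$ and $\Delta_2\le\omega+o_P(1)$. ∎
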